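# Computational Limits for Forecasting Nonlinear Time Series with a Contracting Hidden State

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bounded time series whose conditional mean is a function of a finite-dimensional hidden state. The state is updated from each observation by a contraction with factor $\rho$. Both maps are unknown and have Hölder smoothness $\beta\ge1$. With unlimited computation, the worst-case mean squared error for the conditional mean decays like a power of the sample size $n$. We construct a polynomial-time forecaster, a dynamic combination of local models, whose error is at most $\exp(-c\sqrt{\log n})$ for any prescribed
$$c<c_*=2\beta\sqrt{2\max(\beta,2)\log(1/\rho)} .$$
No constant above $c_*$ is possible for forecasters of degree $\exp(o(\sqrt{\log n}))$ in the signs of the observations, however they use the magnitudes. If noisy sparse parities of logarithmic arity are hard, no polynomial-time forecaster exceeds $c_*\sqrt{\min(\beta,2)}$. Under this hypothesis the best polynomial-time rate is therefore $\exp(-\Theta(\sqrt{\log n}))$ at every smoothness, even for a scalar state, and $c_*$ is the exact constant for Lipschitz models.

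## 1 Introduction

Nonparametric forecasts are usually functions of a window of past values. Context trees discretize these values and choose the window from the data (Bühlmann, 1999; Papageorgiou and Kontoyiannis, 2023). Bühlmann and Ferrari (2003) use such trees to weight local models, a scheme they call dynamic combination of models. They test it on a series with a hidden recursion, which no finite window describes, and they weigh accuracy against computing time. This raises two questions. How well can a series with a hidden recursion be forecast in polynomial time? And is anything lost by working with a discretized window instead of the recursion?

Let $Y_t\in[-1,1]$ and $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. We assume
$$\mu_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]=g(S_t),\qquad S_{t+1}=f(S_t,Y_t),\qquad S_1\in[-B,B]^d. \tag{1.1}$$
The unknown maps $f:\mathbb R^{d+1}\to\mathbb R^d$ and $g:\mathbb R^d\to\mathbb R$ satisfy
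$$\|f\|_\beta\le B,\qquad \|g\|_\beta\le B,\qquad |f(s,y)-f(s',y)|\le\rho|s-s'|, \tag{1.2}$$
with $\beta\ge1$ and $0<\rho<1$. Here $|\cdot|$ is the Euclidean norm. The Hölder norm $\|\cdot\|_\beta$ bounds all partial derivatives of order $0,\dots,\lceil\beta\rceil-1$, and the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

Write $\mathcal P=\mathcal P(\beta,\rho,d,B)$ for the class of all such laws. It requires neither stationarity nor mixing, and it restricts the conditional distribution only through its mean. A forecaster computes $\hat\mu_t$ from $n$ and $Y_1,\dots,Y_{t-1}$. Its risk is
$$R_n=\sup_{\mathcal P}\frac1n\sum_{t=1}^n\mathbb E(\hat\mu_t-\mu_t)^2 .$$
We say that it *attains the constant* $c$ if $R_n\le\exp(-c\sqrt{\log n})$ for all large $n$. Put
$$\lambda=\log(1/\rho),\qquad \kappa=\min(1/2,1/\beta),\qquad c_*=2\beta\sqrt{2\lambda/\kappa}.$$

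The table lists our results. The last three rows hold for every $d\ge1$, provided $B$ exceeds a constant $B_0(\beta)$.

| Forecasters | Result | Statement |
|---|---|---|
| Unlimited computation | $R_n=O(n^{-2\beta/(2\beta+d+1)})$ | Proposition 3.1 |
| Dynamic combination, in polynomial time | every $c<c_*$ is attained | Theorem 3.2 |
| Degree $\exp(o(\sqrt{\log n}))$ in the signs | no $c>c_*$ | Theorem 5.1 |
| Polynomial time, under the sparse parity hypothesis (H) | no $c>c_*\sqrt{\min(\beta,2)}$ | Theorem 5.2 |
| Affine models on $n^{1+o(1)}$ boxes, fitted on a training half | no $c>c_*/\sqrt{\max(\beta,2)}$ | Theorem 5.3 |

Thus, under (H), a small hidden state removes the curse of dimensionality statistically but not computationally. The constant $c_*$ does not involve $d$.

Its value can be explained by counting. To locate the state within $h$, one must know lag $j$ within $h\rho^{-j}$. This gives about $U=\exp\{\log^2(1/h)/(2\lambda)\}$ contexts. We show that a few discretizations of this size suffice for an error of order $h^\beta$. This is not automatic, because $f$ can create new oscillations at every step.

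It is not necessary to observe every context. Rounding $S_{t-p}$ to a grid point $x$ gives
$$\mu_t\approx\sum_x m_x(Y_{t-1},\dots,Y_{t-p})\,P_x(Y_{t-p-1},Y_{t-p-2},\dots), \tag{1.3}$$
where $P_x$ indicates the rounded state. This is a dynamic combination of local models. It is also a matrix of small rank, indexed by the recent and the remote past, and about $U^{1/2}$ observations suffice to predict it. For $\beta>2$ it is better to use $U^{1/\beta}$ coarser contexts, and to search within each for a polynomial recursion that tracks the state. The same exponent $\kappa$ emerges in the lower bound from an integral over the gaps between random points.

The closest earlier result is that of Sharan, Kakade, Liang and Valiant (2018). Under a conjecture on random constraint satisfaction, they show that Markov predictors are nearly optimal among efficient predictors of hidden Markov models on a finite alphabet. They determine the exponent of the sample size up to a constant factor, and their models have no smoothness or contraction structure. Embedding noisy parities in hidden-state models goes back to Kearns et al. (1994) and Mossel and Roch (2006). Related computational bounds appear in Han, Jiang and Wu (2024) and Dogariu, Brahmbhatt and Hazan (2025). The square root in (1.3) is the one familiar from tensor completion (Barak and Moitra, 2016).

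Polynomial rates are known for recursions whose state consists of conditional means or variances (Meister and Kreiss, 2016; Wechsung and Neumann, 2022; Deng, Shen and Chan, 2026). For more general states, the recurrent network estimators of Kohler and Krzyżak (2020) and Wieck-Sosa and Shalizi (2026) are defined by global minimization. Sun et al. (2016) assume that the state is observable. To our knowledge, the polynomial-time rate for (1.1)–(1.2) had not been determined, even in order.

## 2 Discretization and contexts

Fix $\eta\in(0,1)$. For a large parameter $H$, chosen in section 3.2, put
$$h=e^{-H},\qquad \theta=h^\eta,\qquad \ell=\lceil\beta H/\lambda\rceil,\qquad \mathcal X=h^\beta\mathbb Z^d\cap[-B-2,B+2]^d .$$
At time $t$ we use the lag vector $y=(y_1,\dots,y_\ell)$, where $y_j=Y_{t-j}$. The letter $C$ denotes constants depending only on $\beta,\rho,d,B,\eta$, and $H$ is always assumed sufficiently large.

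### 2.1 Resolution profiles

**Definition 2.1** A *profile* is a sequence $w=(w_0,\dots,w_\ell)$ with $h\le w_j\le\theta$ and $\rho w_j\le w_{j-1}$.

For $\beta=1$, let the list $\mathcal W$ consist of the single profile $w_j=\min(\theta,h\rho^{-j})$. For $\beta>1$ we need several profiles.

**Definition 2.2** Let $\beta>1$. Put $\bar w_0=\theta$ and $\bar w_j=\min(\theta,w_{j-1}/\rho)$. Consider sequences in which each $w_j$ is obtained from $\bar w_j$ by halving it zero or more times. Call $j$ a *refinement* if $w_j<\bar w_j$, and put
$$\Lambda_j=\rho^j\prod_{\text{refinements } i\le j}w_i^{\beta-1}.$$
The sequence is *admissible* if
$$\Lambda_jw_j\ge h^\beta\quad\text{at every refinement } j. \tag{2.1}$$
The list $\mathcal W$ has one entry for each admissible sequence and each subset of its refinements. The entry is obtained by doubling $w_j$ on that subset.

The list does not depend on $f$ or $g$.

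**Lemma 2.3** *The list $\mathcal W$ has at most $H^C$ entries. Each is a profile and satisfies*
$$\sum_{j=1}^\ell\log(1/w_j)\le\frac{H^2}{2\lambda}+\eta H\ell+H .$$

### 2.2 Contexts

For $w\in\mathcal W$ put
$$\delta_j=\theta w_j\quad(\beta\le2),\qquad\qquad \delta_j=(\theta w_j)^{1/\beta}\quad(\beta>2).$$
Round each $y_j$ down to a multiple $u_j$ of $\delta_j$. The vector $u=u(y)$ is the *context*. We write $y=u+\delta z$, with coordinatewise product and $z\in[0,1]^\ell$.

Let $U$ be the number of contexts. For $\beta\le2$ we split $u$ into a recent part $u'=(u_1,\dots,u_p)$ and a remote part $u''$. We take the largest $p$ for which $u'$ has at most $\sqrt U$ values. Then $u''$ has at most $e^{CH}\sqrt U$ values.

Let $U_*$ be the largest number of values, over $w\in\mathcal W$, of $u'$ or $u''$ if $\beta\le2$, and of $u$ if $\beta>2$. In both cases Lemma 2.3 gives
$$\log U_*\le\kappa(1+4\beta\eta)\frac{H^2}{2\lambda}+CH . \tag{2.2}$$

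## 3 Dynamic combination: models and estimation

### 3.1 Local models

Our working model is a sum of components. Put $D=0$ if $\beta=1$, and $D=\lceil2\beta^2/\eta\rceil$ otherwise.

#### 3.1.1 Smoothness at most two

For $\nu\in\mathbb N_0^\ell$ with $|\nu|_1\le D$, let
$$L_\nu(z)=\binom{D-\sum_jz_j}{D-|\nu|_1}\prod_{j=1}^\ell\binom{z_j}{\nu_j}.$$
These are the Lagrange polynomials of total degree $D$ for the nodes $\nu$. There are at most $H^C$ of them, and they are bounded by $(\ell+2D)^D$ on $[0,1]^\ell$.

For each $w\in\mathcal W$, each $\nu$ and each $x\in\mathcal X$, the model has a component
$$y\mapsto(B+1)\,L_\nu(z)\,m(u')\,P(u''). \tag{3.1}$$
Here $m$ and $P$ are arbitrary functions bounded by one in absolute value, separate for each component. The sum over $x$ has the form (1.3).

#### 3.1.2 Smoothness above two

Let $\bar y_j$ be $y_j$ rounded to $h^\beta\mathbb Z$. A *tracker* is a list of polynomial maps $T_1,\dots,T_\ell:\mathbb R^{d+1}\to\mathbb R^d$ of degree less than $\beta$, with coefficients in $h^\beta\mathbb Z\cap[-H,H]$. It computes
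$$\hat s_\ell=0,\qquad \hat s_{j-1}=\text{a nearest point of }\mathcal X\text{ to }T_j(\hat s_j,\bar y_j).$$

An *atom* is specified by a tracker, a set $J$ of at most $D$ lags, and prescribed values for
$$\hat s_0\quad\text{and}\quad(\hat s_{j-1},\hat s_j,\bar y_j),\ j\in J. \tag{3.2}$$
It is the indicator, as a function of $y$, that these values occur. There are at most $e^{CH^2}$ trackers, each with $N\le e^{CH}$ atoms. Let $\mathcal D$ consist of all atoms, their negatives, and zero.

For each $w\in\mathcal W$ the model has a component
$$y\mapsto HN\sum_{\psi\in\mathcal D}P_\psi(u)\,\psi(y), \tag{3.3}$$
where $(P_\psi(u))_{\psi\in\mathcal D}$ is an arbitrary probability vector for each context $u$.

### 3.2 Estimation

Define $H$ by
$$\log n=\kappa(1+5\beta\eta)\frac{H^2}{2\lambda}. \tag{3.4}$$
Each component has its own online learner, described in Appendix A. We set $\hat\mu_t=0$ for $t\le\ell$. For $t>\ell$ we proceed as follows.

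**Step 1** Add the current outputs of all learners to obtain $\tilde\mu_t$.

**Step 2** Let $\hat\mu_t$ be the point of $[-1,1]$ nearest to $\tilde\mu_t$.

**Step 3** Observe $Y_t$, and pass the residual $r_t=(Y_t-\hat\mu_t)/2$ to every learner.

Bühlmann and Ferrari estimate the weights first and the local models afterwards. Here both are learned together, through a convex relaxation.

### 3.3 Theoretical properties

The following benchmark comes from a standard entropy argument.

**Proposition 3.1** *With no limit on computation, there is a forecaster with $R_n=O(n^{-2\beta/(2\beta+d+1)})$ over $\mathcal P$.*

**Theorem 3.2** *Let $\beta\ge1$, $0<\rho<1$, $d\ge1$, $B>0$ and $c<c_*$. For sufficiently small $\eta$, the forecaster of section 3.2 runs in time polynomial in $n$ and attains the constant $c$ over $\mathcal P(\beta,\rho,d,B)$.*

All proofs are in Appendix B. The degree of the polynomial depends on the parameters of the class. We count arithmetic operations and leave aside routine questions of finite precision.

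The theorem also holds for any observed target $\chi(Y_t)\in[-1,1]$ whose conditional mean is $g(S_t)$. One only replaces $Y_t$ by $\chi(Y_t)$ in the residual. This covers conditional second moments and conditional probabilities.

## 4 Choice of discretization and model selection

The discretization depends on $\beta$ and $\rho$. Suppose these are only known to lie in a compact subset of $[1,\infty)\times(0,1)$, while bounds on $d$ and $B$ are given. Fix $\epsilon>0$.

Choose a finite grid such that every $(\beta,\rho)$ has a grid point with $\beta'\le\beta$, $\rho'\ge\rho$ and $c_*(\beta',\rho')>c_*(\beta,\rho)-\epsilon/2$. The class at that point contains the true class once $B$ is enlarged by a constant factor.

Run the forecaster at every grid point, with small $\eta$, and combine the results by exponential weights. Squared loss on $[-1,1]$ is $1/8$-exp-concave, so combining $M$ forecasters adds at most $8(\log M)/n$ to the risk (Cesa-Bianchi and Lugosi, 2006, section 3.3). The combined forecaster attains $c_*(\beta,\rho)-\epsilon$ on each of the classes, in polynomial time.

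## 5 Hard examples

All lower bounds use one family with a scalar state. For $d>1$ the other coordinates are set to zero. We keep $h=e^{-H}$, but $H$ is no longer given by (3.4). Put
$$K=\lfloor H/\lambda\rfloor,\qquad h_j=h\rho^{-j},\qquad\text{so that}\qquad\sum_{j=1}^K\log(1/h_j)=\frac{H^2}{2\lambda}+O(H).$$
Let $a\in(h^\beta/2,h^\beta]$ be a power of two. Divide $[1/2,3/4]$ into equal intervals $I_1,\dots,I_K$. Let $\phi$ be an even function, supported in $\pm[1/2,3/4]$, with
$$\|\phi\|_\beta\le1,\qquad\sup|\phi|\le1/(8K). \tag{5.1}$$

The series consists of independent blocks of length $K+2$. In block $b$ the successive magnitudes $|Y_t|$ are
$$Z_{b,K},\ \dots,\ Z_{b,1},\ 1,\ 1/4,$$
with independent random $Z_{b,j}\in I_j$. Given the magnitudes, the signs are independent. All are fair except the last sign $\varepsilon_b$ of each block, which has mean
$$a\cos\vartheta_b,\qquad\vartheta_b=\sum_{j=1}^K\phi(Z_{b,j})/h_j. \tag{5.2}$$
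We call the last time of a block its *test time*.

This series belongs to $\mathcal P$ when $B\ge B_0(\beta)$. To see this, take $S_1=0$ and
$$f(s,y)=\rho\chi_1(s)\chi_2(y)+\chi_3(y)+\phi(y),\qquad g(s)=\frac a4\,\chi_4(s)\cos\frac{s-1/2}{h}.$$
The $\chi_i$ are fixed smooth functions of compact support with the following properties.

- $\chi_1(s)=s$ on $[-1,1]$, and $|\chi_1'|\le1$.
- $\chi_2$ is even, takes values in $[0,1]$, vanishes at $1/4$, and equals one on $[1/2,1]$.
- $\chi_3$ is even, vanishes on $[-3/4,3/4]$, and $\chi_3(1)=1/2$.
- $\chi_4$ vanishes on $[-1/8,1/8]$ and equals one on $[3/8,5/8]$.

Then (1.2) holds. Within a block the state starts at zero and stays in $[-1/8,1/8]$, where $g=0$, until the test time. At that time it equals $1/2+h\vartheta_b\in[3/8,5/8]$, so $g(S_t)=(a/4)\cos\vartheta_b=\mu_t$. The observation $\pm1/4$ then resets it to zero.

### 5.1 Forecasters of low degree

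A forecaster has *degree at most* $q$ if, for fixed magnitudes $|Y_1|,\dots,|Y_{t-1}|$, each $\hat\mu_t$ is a polynomial of degree at most $q$ in the signs. Its coefficients may depend on the magnitudes in any way.

This includes every sum of functions of at most $q$ observations each. In the family above the state depends only on the magnitudes, and every linear smoother that uses them as regressors has degree one. Low-degree bounds are a standard form of evidence for computational hardness (Schramm and Wein, 2022).

**Theorem 5.1** *Let $B\ge B_0(\beta)$, $q_n\ge1$ and $\log q_n=o(\sqrt{\log n})$. No forecaster of degree at most $q_n$ attains a constant $c>c_*$ over $\mathcal P$.*

The theorem uses no unproved hypothesis, and it allows degrees larger than every power of $\log n$.

### 5.2 Polynomial-time forecasters

Let $x\in\{0,1\}^M$ be a uniformly random secret. A *noisy sparse parity* of arity $k$ consists of independent uniform indices $i_1,\dots,i_k$ and a label. The label equals $(-1)^{x_{i_1}+\dots+x_{i_k}}$ with probability $3/4$, and its negative otherwise. To *distinguish* is to tell such samples from samples with independent fair labels, with both error probabilities tending to zero.

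**(H)** For every $\gamma\in(0,1/2)$ and every arity $k=k(M)\asymp\log M$, no randomized algorithm distinguishes from $m=\lfloor M^{(1/2-\gamma)k}\rfloor$ samples in time polynomial in $m$.

This is the logarithmic-arity form of the sparse parity assumption, which goes back to Feige (2002) and Alekhnovich (2003). The threshold $M^{k/2}$ is supported by sum-of-squares lower bounds (Kothari, Mori, O'Donnell and Witmer, 2017). Hypothesis (H) is unproved.

In the ordinary noisy parity problem with $k$ unknowns, the index list is replaced by a uniform vector in $\{0,1\}^k$. The algorithm of Blum, Kalai and Wasserman (2003) solves it in time $2^{O(k/\log k)}$.

**Theorem 5.2** *Let $B\ge B_0(\beta)$.*

*(i) Under (H), no polynomial-time forecaster attains a constant $c>c_*\sqrt{\min(\beta,2)}$ over $\mathcal P$. In particular, for $\beta=1$ the supremum of the constants attainable in polynomial time is $4\sqrt{\log(1/\rho)}$.*

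*(ii) If a polynomial-time forecaster has $R_n=O(n^{-\gamma})$ for some $\gamma>0$, then ordinary noisy parities with $k$ unknowns can be distinguished in time $2^{O(\sqrt k)}$.*

### 5.3 A single tree with local autoregressions

A *box forecaster* uses the first half of the data, in any way, to choose a function of the lagged values, and applies it to the second half. The function must be affine on each cell of a partition of the lag space into at most $n^{1+o(1)}$ products of intervals. The DC-AR forecast of Bühlmann and Ferrari has this form whenever its contexts decompose into that many boxes.

**Theorem 5.3** *Let $B\ge B_0(\beta)$. No box forecaster attains a constant $c>c_*/\sqrt{\max(\beta,2)}$ over $\mathcal P$.*

## 6 Conclusions

For bounded series with a smooth contracting hidden state, dynamic combination over discretized lags attains every constant below $c_*$ in polynomial time. A single partition into $n^{1+o(1)}$ boxes with local autoregressions cannot do so. Under (H), no efficient method improves the order $\sqrt{\log n}$ of the exponent, and for Lipschitz models none improves the constant.

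For $\beta>1$ the result is not complete. The constant $c_*$ is matched by the low-degree bound, while the reduction from (H) leaves a factor of at most $\sqrt2$. We have not shown that our own forecaster has low degree. The hard examples also use the freedom that $\mathcal P$ leaves in the conditional distribution, so they do not settle models with a fixed innovation law. All results are asymptotic, and we make no claim about moderate sample sizes.

## Appendix A: The online learners

At time $t$ a learner sees the lag vector $y^{(t)}$, outputs a number $v_t$, and then receives $r_t\in[-1,1]$. Its regret against a component $G$ is $\sum_tr_t\{G(y^{(t)})-v_t\}$. Both bounds below hold for every input sequence.

**Components (3.1).** We use Theorem 1 of Hazan, Kale and Shalev-Shwartz (2012), in the following form. Consider a set of $U'\times U''$ matrices $W$ with entries in $[-1,1]$. Suppose each $\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$ is a difference of two positive semidefinite matrices with diagonal entries at most one and total trace at most $\tau$. Then a deterministic polynomial-time algorithm predicts $n$ successively requested entries, under arbitrary convex 1-Lipschitz losses, with regret $O(\sqrt{n\tau\log(U'+U'')})$ against that set.

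For $W=mP^T$ the two matrices are $\frac12e_\pm e_\pm^T$ with $e_\pm=(m,\pm P)$. Hence $\tau=U'+U''$ is allowed. We request the entry $(u',u'')$, use the loss $v\mapsto-r_tL_\nu(z)v/(\ell+2D)^D$, and output $(B+1)L_\nu(z)$ times the predicted entry. The regret is at most $H^C\sqrt{nU_*}$.

**Components (3.3).** In context $u$, give $\psi\in\mathcal D$ a weight proportional to $\exp\{\xi\sum_sr_s\psi(y^{(s)})\}$, where the sum runs over earlier visits to $u$. Output $HN$ times the weighted mean of $\psi(y^{(t)})$.

A context visited $n_u$ times contributes regret at most $HN(\xi^{-1}\log|\mathcal D|+\xi n_u/2)$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). With $\xi=(2U_*\log|\mathcal D|/n)^{1/2}$, the total is at most $e^{CH}\sqrt{nU_*}$.

There are at most $e^{CH}$ components. Therefore every function $G$ in the working model satisfies
$$\sum_{t>\ell}r_t\{G(y^{(t)})-\tilde\mu_t\}\le e^{CH}\sqrt{nU_*}. \tag{A.1}$$
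Since $H^2\asymp\log n$, the numbers of components, contexts and atoms are polynomial in $n$. So is the running time.

## Appendix B: Proofs

### Proof of Lemma 2.3

The case $\beta=1$ is immediate, so let $\beta>1$. At a refinement, (2.1) gives $w_j^\beta\ge h^\beta$. Hence admissible sequences are profiles. Doubling at a refinement keeps $w_j\le\bar w_j$, so it preserves this property, and it only decreases the sum to be bounded.

If there are $k$ refinements, (2.1) gives $\theta^{k(\beta-1)}\ge h^\beta$. Thus $k\le\beta/\{\eta(\beta-1)\}$. Each refinement has $O(H)$ possible positions and $O(H)$ possible values, which proves the count.

For a refinement $i$ put $H_i=\log(1/w_i)$. Before the first refinement $w_j=\theta$. If $i$ is the last refinement with $i\le j$, then
$$\log(1/w_j)\le\eta H+\{H_i-\lambda(j-i)\}_+ .$$
At the final refinement $i^*$, condition (2.1) reads
$$H_{i^*}+\lambda i^*+(\beta-1)\sum_iH_i\le\beta H .$$
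So either $H_{i^*}+\lambda i^*\le H$ or $\sum_iH_i\le H$.

In the first case $H_i+\lambda i\le H$ for all refinements, because $\rho^jw_j$ is nonincreasing. The positive parts then sum to at most $\sum_{j\ge1}(H-\lambda j)_+\le H^2/(2\lambda)$. In the second case they sum to at most $\sum_i\{H_i+H_i^2/(2\lambda)\}\le H+H^2/(2\lambda)$. $\square$

### Proof of Proposition 3.1

Restrict the pairs $(f,g)$ satisfying (1.2) to states in $[-B,B]^d$ and inputs in $[-1,1]$. This set has an $\epsilon$-net in the supremum norm, consisting of its own elements, with log-cardinality at most $C\epsilon^{-(d+1)/\beta}$ (Kolmogorov and Tikhomirov, 1959).

By contraction, the nearest element, started at zero, reproduces $\mu_t$ within $C(\epsilon+\rho^t)$. Clip all these forecasts to $[-1,1]$ and combine them as in section 4. The risk is at most $C(\epsilon^2+\epsilon^{-(d+1)/\beta}/n)$. Take $\epsilon=n^{-\beta/(2\beta+d+1)}$. $\square$

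### Proof of Theorem 3.2

Let $\Phi(y)=g(s_0)$, where $s_\ell=0$ and $s_{j-1}=f(s_j,y_j)$. For $t>\ell$, contraction gives $|\mu_t-\Phi(y^{(t)})|\le Ch^\beta$. We shall find $G$ in the working model with
$$\sup_{y\in[-1,1]^\ell}|\Phi(y)-G(y)|\le H^Ch^\beta. \tag{B.1}$$

Steps 1 and 2 assume $\beta>1$. Step 1 uses the analytic smoothing of Jackson, Moser and Zehnder (see Zehnder, 1975). Step 2 is in the spirit of the combination technique for sparse grids (Bungartz and Griebel, 2004).

**Step 1: smoothing.** Take a real kernel $\mathcal K$ whose Fourier transform is smooth, compactly supported, and equal to one near zero. The kernel is entire, decreases rapidly on horizontal strips, and reproduces polynomials.

For $F\in\{f,g\}$ and $0<v\le1$, let $F_v$ be the convolution of $F$ with $\mathcal K$ at bandwidth $v$. Let $T_x(\zeta)$ be the Taylor polynomial of $F$ at a real point $x$, of degree $\lceil\beta\rceil-1$ in the increment $\zeta$. For complex $|\zeta|\le2v$,
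$$F_v(x+\zeta)-T_x(\zeta)=\int\mathcal K(\zeta/v-x')\{F(x+vx')-T_x(vx')\}\,dx'=O(v^\beta).$$
In particular $|F_v-F|\le Cv^\beta$ at real points. With Cauchy's estimate, we also obtain for complex $|\zeta|\le v$
$$|F_v(x+\zeta)|\le C,\quad|(F_v-F_{2v})(x+\zeta)|\le Cv^\beta,\quad\|\nabla F_v(x+\zeta)-\nabla F(x)\|\le Cv^{\min(1,\beta-1)}. \tag{B.2}$$
For $v\le\theta$, the derivative of $f_v$ in the state therefore has norm at most $\rho\omega$ on the strip of half-width $v$, where $\omega=1+C\theta^{\min(1,\beta-1)}$. Note that $\omega^\ell\le2$.

For a profile $w$, define $\Phi_w$ like $\Phi$, with $g_{w_0}$ in place of $g$ and $f_{w_j}$ in place of $f$ at lag $j$. We shall use the following stability property:
$$\begin{gathered}\text{if }e_\ell=0,\text{ and }|e_{j-1}|\le\rho\omega|e_j|+\frac{\rho w_j}{4\ell}\text{ whenever }|e_j|\le\frac{w_j}2,\\ \text{then }|e_j|\le\frac{w_j}2\text{ for all }j.\end{gathered} \tag{B.3}$$
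It follows by backward induction, since $|e_i|\le\sum_{j>i}2\rho^{j-i}w_j/(4\ell)\le w_i/2$.

**Step 2: decomposition.** We show that, with suitable signs,
$$\sup_y\Big|\Phi(y)-\sum_{w\in\mathcal W}\pm\Phi_w(y)\Big|\le H^Ch^\beta. \tag{B.4}$$

Fix a real $y$. For an admissible initial segment $(w_0,\dots,w_j)$, define functions of the state by
$$G_0=g_{w_0},\qquad G_j(s)=G_{j-1}(f_{w_j}(s,y_j)),$$
except that at a refinement we subtract the same expression with $2w_j$ in place of $w_j$. We claim that if there are $k$ refinements up to $j$, then
$$|\nabla G_j(s)|\le C_k\omega^j\Lambda_j\qquad\text{for }|\operatorname{Im}s|\le2^{-k}\omega^{-j}w_j. \tag{B.5}$$

For $j=0$ this follows from (B.2) and Cauchy's estimate. Suppose it holds at $j-1$ with $k$ refinements, and consider the strip $|\operatorname{Im}s|\le2^{-k}\omega^{-j}w_j$. The smoothed maps used at lag $j$ are real at real points, and their derivative on this strip is at most $\rho\omega$. Since $\rho w_j\le w_{j-1}$, they send it into the strip for $G_{j-1}$.

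If $j$ is not a refinement, the chain rule gives (B.5) with the same $C_k$. If $j$ is a refinement, (B.2) and convexity of the strip give $|G_j|\le CC_k\Lambda_{j-1}w_j^\beta$. Cauchy's estimate on the strip of half the width then gives (B.5) with a new constant $C_{k+1}$. As $k$ is bounded, so is $C_k$.

Now fix an admissible segment ending at $j-1$. Let $v$ be the smallest value of $w_j$ that extends it admissibly. The value $v/2$ violates (2.1), so $\Lambda_{j-1}v^\beta\le Ch^\beta$. The sum of $G_j$ over all admissible extensions telescopes to $G_{j-1}(f_v(s,y_j))$. Hence, for real $s$,
$$\Big|G_{j-1}(f(s,y_j))-\sum_{w_j}G_j(s)\Big|\le C\Lambda_{j-1}v^\beta\le Ch^\beta .$$
In the same way $|g-\sum_{w_0}G_0|\le Ch^\beta$.

Apply these estimates successively at the states $s_0,s_1,\dots,s_\ell$ of the unsmoothed recursion. There are at most $H^C$ segments, so $\Phi(y)$ is within $H^Ch^\beta$ of the sum of $G_\ell(0)$ over all admissible sequences. Expanding the differences at the refinements gives (B.4).

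The component classes are closed under a change of sign. It remains to approximate each $\Phi_w$.

**Step 3: the case $\beta\le2$.** First let $\beta>1$. Fix a context $u$, and take complex $z$ with $|z|_\infty\le\theta^{-1/2}$. Then $|\delta_jz_j|\le\theta^{1/2}w_j$. The differences between the smoothed trajectories at $u+\delta z$ and at $u$ therefore satisfy the hypothesis of (B.3).

It follows that $z\mapsto\Phi_w(u+\delta z)$ is bounded by $C$ on this polydisc. Its homogeneous part of degree $i$ is at most $C(\theta^{1/2}|z|_\infty)^i$. For $|z|_\infty\le D$, the function is thus within $C\theta^{D/2}\le Ch^\beta$ of a polynomial of degree $D$. Lagrange interpolation gives
$$\Big|\Phi_w(y)-\sum_\nu L_\nu(z)\Phi_w(u+\delta\nu)\Big|\le H^Ch^\beta. \tag{B.6}$$
For $\beta=1$, put $\Phi_w=\Phi$ and use the unsmoothed maps. Then (B.6) holds with $D=0$, because $|\Phi(y)-\Phi(u)|\le C\sum_j\rho^j\delta_j\le C\ell h$.

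In the recursion for $\Phi_w(u+\delta\nu)$, the state $s_p$ depends on $u$ only through $u''$. Round it to a point $X_\nu(u'')\in\mathcal X$. Let $m_{\nu,x}(u')$ be the output of the recursion when restarted from $s_p=x$. Then $|m_{\nu,x}|\le B+1$ and
$$\Phi_w(u+\delta\nu)=\sum_{x\in\mathcal X}m_{\nu,x}(u')\,\mathbf 1\{X_\nu(u'')=x\}+O(h^\beta).$$
Substitution in (B.6) gives components of the form (3.1), and (B.1) follows.

**Step 4: the case $\beta>2$.** Fix a context $u$, and let $s_j^u$ be the unsmoothed trajectory at $u$. Let $T_j$ be the Taylor polynomial of $f$ at $(s_j^u,u_j)$, with its monomial coefficients rounded to $h^\beta\mathbb Z$. This is a tracker. We claim that, for all $y$ with context $u$,
$$|\hat s_j-s_j^u|\le C_1\ell\delta_j,\qquad|f(\hat s_j,\bar y_j)-\hat s_{j-1}|\le C\ell^\beta\theta w_j. \tag{B.7}$$

The first bound at $j$ implies the second, by Taylor's theorem and $h^\beta\le\theta w_j=\delta_j^\beta$. For large $H$ the right side of the second bound is at most $\delta_j$. Hence
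$$|\hat s_{j-1}-s_{j-1}^u|\le\rho|\hat s_j-s_j^u|+C_2\delta_j,$$
with $C_2$ independent of $C_1$. Since $\rho^{i-j}\delta_i\le\delta_j$ for $i\ge j$, backward induction proves (B.7) with $C_1=C_2/\rho$.

Put $A_j=\nabla_sf(s_j^u,u_j)$, so that $\|A_j\|\le\rho$, and define
$$E_j(e)=f_{w_j}(\hat s_j+e,\bar y_j)-\hat s_{j-1}-A_je .$$
The gradient of $f$ is Lipschitz. By (B.2) and (B.7), for complex $|e|\le w_j/2$,
$$|E_j(e)|\le C\ell^\beta\theta w_j+C(w_j+\ell\delta_j)w_j\le C\ell^\beta\theta^{2/\beta}w_j .$$

Introduce complex multipliers $\zeta_1,\dots,\zeta_\ell$, and set
$$e_\ell=0,\qquad e_{j-1}=A_je_j+\zeta_jE_j(e_j),\qquad\Psi(\zeta)=g_{w_0}(\hat s_0+e_0).$$
Then $\Psi$ is entire, and $\Psi(1,\dots,1)=\Phi_w(\bar y)=\Phi_w(y)+O(h^\beta)$. By (B.3), $|\Psi|\le C$ for $|\zeta|_\infty\le\theta^{-1/\beta}$. So the Taylor coefficients of $\Psi$ at zero are bounded by $C$. Those of total degree at most $D$ sum to $\Psi(1,\dots,1)$ within $C\theta^{D/\beta}\le Ch^\beta$.

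The coefficient of a monomial involving only $\zeta_j$, $j\in J$, can be computed with all other multipliers equal to zero. For the given context, it therefore depends on $y$ only through the values (3.2).

On this context, $\Phi_w$ is thus within $Ch^\beta$ of a linear combination of the $N$ atoms of one tracker, with coefficients bounded by $C$. Since $C\le H$, these combinations form a component (3.3). This proves (B.1).

**Step 5: the risk.** Write $G_t=G(y^{(t)})$. Since $|\mu_t|\le1$, clipping gives $(\mu_t-\hat\mu_t)(\hat\mu_t-\tilde\mu_t)\ge0$. Consequently
$$\mathbb E[r_t(G_t-\tilde\mu_t)\mid\mathcal F_{t-1}]=\tfrac12(\mu_t-\hat\mu_t)(G_t-\tilde\mu_t)\ge\tfrac14(\mu_t-\hat\mu_t)^2-\tfrac14(G_t-\mu_t)^2 .$$
With (A.1) and (B.1), this yields
$$R_n\le H^Ch^{2\beta}+\ell/n+e^{CH}\sqrt{U_*/n}.$$
By (2.2) and (3.4), the last two terms are at most $e^{-H^2/C}$. Finally $2\beta H=c_*\{\log n/(1+5\beta\eta)\}^{1/2}$. Choosing $\eta$ small completes the proof. $\square$

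### Proof of Theorem 5.1

Write $q=q_n$. Fix $\eta\in(0,1)$ and define $H$ by $\log n=(1-\eta)\kappa H^2/(2\lambda)$. Then $\log q=o(H)$.

**Step 1: a prior for $\phi$.** Identify each $I_j$ affinely with $[0,2]$. In this coordinate let $Z_{b,j}$ be uniform on $[1/2,1]$.

Let $\sigma$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. We use the dyadic intervals $J\subseteq[0,1]$ of length $|J|\ge h/4$. If $J$ has left endpoint $l_J$ and parent $\hat J$, put
$$\sigma_J(y)=\sigma\Big(\frac{y-l_J}{|J|}\Big),\qquad\psi_J=\sigma_J-\sigma_{\hat J},\qquad\tilde\psi_J(y)=\frac{y-l_J}{|J|}\,\psi_J(y).$$
For $J=[0,1]$, read $\sigma(y-1)$ for $\sigma_{\hat J}(y)$. On $[0,1]$ we then have $\sigma_J=\sum_{J'\supseteq J}\psi_{J'}$.

Independently on each $I_j$, let
$$\phi=H^{-\beta-2}\sum_J|J|^\beta(\xi_J\psi_J+\tilde\xi_J\tilde\psi_J).$$
The coefficients are independent. Each is the average of $Q=\lceil2q\log n\rceil$ independent uniform variables on $[-1,1]$. Their characteristic function at $x$ is at most $(Q/|x|)^Q$ in absolute value, and hence at most $n^{-2q}$ when $|x|\ge eQ$.

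At each of the $O(H)$ dyadic levels the supports have bounded overlap. Undoing the rescaling multiplies the Hölder norm by $O(H^\beta)$. Thus $\|\phi\|_\beta=O(1/H)$ and $\sup|\phi|=O(H^{-\beta-2})$, so (5.1) holds surely.

**Step 2: cancellation is unlikely.** Call a signed measure $\pi$ *$\epsilon$-balanced* if $|\pi(\psi_J)|$ and $|\pi(\tilde\psi_J)|$ are at most $\epsilon|J|^{-\beta}$ for every $J$ in use.

**Lemma B.1** *Let $\epsilon\ge h$. Place fixed masses $\pm1$ at $r$ independent uniform points of $[1/2,1]$. The resulting measure is $\epsilon$-balanced with probability at most $(CrH\epsilon^\kappa)^r$.*

*Proof.* We may assume $8\epsilon^{1/\beta}<1/2$, since otherwise the bound exceeds one. For a balanced $\pi$, summing over the ancestors of $J$ gives
$$|\pi(\sigma_J)|\le2\epsilon|J|^{-\beta},\qquad|\pi((y-l_J)\sigma_J)|\le CH\epsilon|J|^{1-\beta}.$$

Fix one of the $r!$ orderings, and relabel the points as $y_1>\dots>y_r$, with masses $\tau_i$. Put $y_{r+1}=0$, $\Delta_i=y_i-y_{i+1}$ and $V_i=\tau_1+\dots+\tau_i$. A gap of length $\Delta_i\ge h$ contains a dyadic interval $J$ with $|J|\ge\Delta_i/4$. The two inequalities and summation by parts give
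$$V_i\ne0\ \Longrightarrow\ \Delta_i\le8\epsilon^{1/\beta},$$
$$V_i=0,\ \Delta_i\ge h\ \Longrightarrow\ \Big|\sum_{i'<i}V_{i'}\Delta_{i'}\Big|\le CH\epsilon\Delta_i^{1-\beta}.$$
The first implication is trivial when $\Delta_i<h$. As $\Delta_r\ge1/2$, it forces $V_r=0$. The zeros of $V_i$ divide the points into consecutive groups of at least two.

Use the coordinates $y_1,\Delta_1,\dots,\Delta_{r-1}$, whose Jacobian is one. Consider a group of $m$ points ending at $i$, and fix the coordinates of all earlier groups. Its first $m-2$ internal gaps each range over an interval of length $8\epsilon^{1/\beta}$. Given these and $\Delta_i$, the last internal gap, whose coefficient is $V_{i-1}=\pm1$, ranges over a set of length at most
$$CH\min(\epsilon^{1/\beta},\epsilon\Delta_i^{1-\beta}).$$
For the last group we use only $\Delta_r\ge1/2$, which gives the bound $CH\epsilon\le CH\epsilon^{2\kappa}$. For every other group we integrate over $\Delta_i$, using
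$$\int_0^1\min(\epsilon^{1/\beta},\epsilon\Delta^{1-\beta})\,d\Delta\le\epsilon^{2/\beta}+\max(\epsilon,\epsilon^{2/\beta})\log(1/\epsilon)\le CH\epsilon^{2\kappa}.$$

Each group therefore contributes at most $(CH\epsilon^\kappa)^m$. Integrate the groups from last to first, and multiply by the density $2^r$ and by $r!$. $\square$

Take a nonempty set $A$ of at most $2q$ blocks and signs $\tau_b$, $b\in A$. Let $\pi_j$ put mass $\tau_b$ at $Z_{b,j}$, and set $\epsilon_j=eQH^{\beta+2}h_j$. Call the magnitudes *good* if, for every such choice, some $\pi_j$ is not $\epsilon_j$-balanced.

The lags are independent. By the lemma, the magnitudes fail to be good with probability at most
$$\sum_{r=1}^{2q}\Big\{2n\prod_{j=1}^K(CqH\epsilon_j^\kappa)\Big\}^r .$$
The logarithm of the expression in braces is
$$\log n-\kappa\frac{H^2}{2\lambda}+O(H\log(qH))\to-\infty .$$
So the magnitudes are good with probability tending to one.

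**Step 3: the Bayes risk.** Condition on good magnitudes and on all fair signs. These are independent of $\phi$. In the sum
$$\sum_{b\in A}\tau_b\vartheta_b=\sum_j\pi_j(\phi)/h_j,$$
some prior coefficient is multiplied by a number larger than $eQ$ in absolute value. Expanding the cosines in (5.2) into exponentials gives
$$\Big|\mathbb E\prod_{b\in A}\varepsilon_b\Big|=\Big|\mathbb E\prod_{b\in A}a\cos\vartheta_b\Big|\le n^{-2q}\qquad(1\le|A|\le2q).$$
The same argument gives $|\mathbb E\cos2\vartheta_b|\le n^{-2q}$.

At the test time of block $b$, write $4\hat\mu_t=F=\sum_AF_A\prod_{b'\in A}\varepsilon_{b'}$. The sum runs over at most $n^q$ sets of earlier blocks, each of size at most $q$. With $\|F\|^2=\sum_AF_A^2$, the moment bounds imply
$$\mathbb EF^2\ge(1-n^{-q})\|F\|^2\ge\tfrac12\|F\|^2,\qquad|\mathbb E[F\,a\cos\vartheta_b]|\le n^{-3q/2}\|F\| .$$
Hence
$$\mathbb E(F-a\cos\vartheta_b)^2\ge\tfrac12a^2(1-n^{-2q})-2n^{-3q}\ge a^2/4 .$$
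One time in $K+2$ is a test time, so $R_n\ge h^{2\beta}/(CH)$. Since $2\beta H=c_*\{\log n/(1-\eta)\}^{1/2}$ and $\eta$ is arbitrary, the theorem follows. $\square$

### Proof of Theorem 5.2

**(i)** Note that $c_*\sqrt{\min(\beta,2)}=4\sqrt{\beta^3\lambda}$. Suppose a polynomial-time forecaster attains a larger constant $c$. Fix small $\eta,\gamma>0$. Given $M$, put
$$H=\frac{\log M}{\eta},\qquad k_j=\Big(\Big\lfloor\frac{\log(1/h_j)}{\beta\log M}\Big\rfloor-1\Big)_+,\qquad k=\sum_{j=1}^Kk_j,\qquad n=\lfloor M^{(1/2-\gamma)k}\rfloor .$$
Then $k\asymp\log M$ and
$$\log n\ge(1-2\gamma)(1-4\beta\eta-o(1))\frac{H^2}{4\beta\lambda}.$$
For small enough $\eta$ and $\gamma$, this gives $R_n=o(a^2/K)$.

We turn each sample into a block. Assign $k_j$ of its indices to lag $j$. Divide $I_j$ into $M^{k_j}$ equal cells, one for each value of these indices, and let $Z_{b,j}$ be the midpoint of the corresponding cell. If the label is $\zeta_b$, draw the test sign with mean $2a\zeta_b$. Draw all other signs fairly. None of this requires the secret.

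Suppose the samples are noisy parities. At each midpoint in $I_j$, let $\phi$ equal $\pi h_j$ if the encoded secret bits have odd sum, and zero otherwise. Interpolate by one smooth bump per cell. If $k_j=0$, then $\phi=0$ on $I_j$. Otherwise $h_j\le M^{-\beta}$, and the bumps have Hölder norm at most
$$Ch_j(KM^{k_j})^\beta\le C(K/M)^\beta .$$
Thus (5.1) holds, and $\cos\vartheta_b$ is the noiseless parity. Given the indices, $\zeta_b$ has mean $\frac12\cos\vartheta_b$. The simulated series therefore has exactly the law (5.2).

Run the forecaster, and record the fraction of test times at which $\operatorname{sign}\hat\mu_t=\zeta_b$, with $\operatorname{sign}0=1$. Each disagreement between $\operatorname{sign}\hat\mu_t$ and $\cos\vartheta_b$ costs squared error at least $a^2/16$. The expected fraction of such disagreements is thus $O(KR_n/a^2)=o(1)$. So the recorded fraction tends to $3/4$ in probability.

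If the labels are fair, $\zeta_b$ is independent of all earlier labels and of everything the forecaster has seen. The fraction then tends to $1/2$. Comparing it with $5/8$ contradicts (H). The statement for $\beta=1$ follows by combining this with Theorem 3.2.

**(ii)** Use the same reduction, letting lag $j$ encode up to $\lfloor\log_2(h_j^{-1/\beta}/H^2)\rfloor_+$ coordinates of the sample vector. The value of $\phi$ is $\pi h_j$ times the corresponding partial inner product with the secret, taken modulo two. Condition (5.1) holds as before.

The total capacity is of order $H^2$, so $H\asymp\sqrt k$ suffices. With $n=\lceil h^{-3\beta/\gamma}\rceil$ we have $R_n=O(h^{3\beta})=o(a^2/K)$. The test succeeds in time $n^{O(1)}=2^{O(\sqrt k)}$. $\square$

### Proof of Theorem 5.3

Define $H$ by $\log n=(1-\eta)H^2/(2\lambda)$. Let $l_j$ be the left endpoint of the middle third of $I_j$. On that third put $\phi(y)=H^{-\beta-1}(y-l_j)$, and cut $\phi$ off smoothly inside $I_j$. Then (5.1) holds.

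Let $Z_{b,j}$ be uniform on the points $l_j+i_j\pi h_jH^{\beta+1}$, $i_j=0,1,\dots$, that lie in the middle third. The index vector $(i_1,\dots,i_K)$ is uniform on a grid of size
$$M\ge\exp\{H^2/(2\lambda)-O(H\log H)\},$$
and $\cos\vartheta_b=(-1)^{i_1+\dots+i_K}$.

Take a block in the second half of the series. Condition on everything before its test time except its index vector. The forecast is then affine in the indices on each of at most $n^{1+o(1)}$ boxes of the grid.

Consider one box $E$, with side lengths $L_j$ and counting measure. The constant and the centered coordinates with $L_j\ge2$ form an orthogonal basis of the affine functions. Their squared norms are $|E|$ and $|E|(L_j^2-1)/12$. Their inner products with $(-1)^{i_1+\dots+i_K}$ are at most $1$ and $L_j/2$ in absolute value. The projection of this alternating function therefore has squared norm at most $1+4K$.

Summing over the boxes, the mean squared error at the test time is at least
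$$\frac{a^2}{16}\Big\{1-\frac{(1+4K)\,n^{1+o(1)}}{M}\Big\}\ge\frac{a^2}{32}.$$
Thus $R_n\ge h^{2\beta}/(CH)$, where $2\beta H=c_*\{\kappa\log n/(1-\eta)\}^{1/2}$. Since $\eta$ is arbitrary and $1/\kappa=\max(\beta,2)$, the theorem follows. $\square$
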